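\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\SM}{\mathrm{SM}}
\newcommand{\sneg}{{\sim}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\wh}{\widehat}
\newcommand{\nm}[1]{\mathit{#1}}

\begin{document}

\title{Counting the Literals Needed to Eliminate\\ Nested Intensional Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting the Literals Needed to Eliminate Nested Functions}
\institute{}
\maketitle

\begin{abstract}
A $k$-ary intensional function on $n$ objects can be replaced by its graph,
which contributes $n^k$ atoms to an answer set, or by its graph together with
strong negation, which contributes $n^{k+1}$ literals. Both reductions assume
that the function is not nested. We ask how small the answer sets can be made
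without this assumption, under the semantics of Bartholomew and Lee. For
$k\ge1$, and with input facts not counted, the worst-case answer is
$n^k\log_2 n$, including the leading constant. A binary code written with strong
negation always suffices. Conversely, for every $\varepsilon>0$ there is a
program consisting of one fact, whose input predicate has an arity depending on
$k$ and $\varepsilon$, with the following property. Any first-order sentence
without intensional functions that has stable models on the same finite inputs
needs answer sets of more than $(1-\varepsilon)n^k\log_2 n$ literals, for all
large $n$. The lower bound is unconditional, and it allows auxiliary predicates
of any arity and arbitrary built-in relations. It follows that nesting cannot in
general be removed using intensional constants of arity at most $k$.
\end{abstract}

\section{Introduction}

An intensional function can be passed to an answer set solver in two ways.
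Consider the rule
\begin{equation}\label{eq:inertia}
  \{\nm{Loc}(b,t+1)=l\}\ \leftarrow\ \nm{Loc}(b,t)=l,
\end{equation}
according to which an object normally stays where it is. We may write
$\nm{On}(b,l,t)$ for $\nm{Loc}(b,t)=l$ and add constraints saying that $\nm{On}$
is the graph of a function~\cite{BL12}. Or we may also derive the strongly
negated literal $\sneg\nm{On}(b,l',t)$ for each of the other locations $l'$.
Bartholomew and Lee~\cite{BL13} compare these two encodings, which they call,
after Lifschitz, asymmetric and symmetric. They show that the second is correct
as well, and they observe that the first has smaller answer sets. For a $k$-ary
function on $n$ objects, the counts are $n^k$ and $n^{k+1}$.

Both encodings are meant for \emph{plain} formulas, in which an intensional
function occurs only as the leading symbol on the left of an equality. The
language also admits \emph{nested} occurrences, as in
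\begin{equation}\label{eq:adjacent}
  \nm{Adjacent}(\nm{Loc}(b,t),\nm{Loc}(b,t+1)).
\end{equation}
Stability is tested by comparing the function with its competitors. For
rule~\eqref{eq:inertia} it matters only \emph{where} a competitor differs from
$\nm{Loc}$, and a subset of the graph can record this. For
fact~\eqref{eq:adjacent} it also matters \emph{which values} the competitor
takes. Indeed, no modular, signature-preserving translation turns all formulas
into plain ones~\cite{BL19}.

How large, then, do the answer sets have to be? The result just cited does not
tell us. A translation need not be modular. It can range over competing values
with quantifiers, which costs no atoms. It can also store a certificate of
stability in auxiliary atoms, and an atom of high arity carries many bits. So it
is conceivable that one atom per function value is always enough. We show that
it is not, and we determine the right number. Throughout, the size of an answer
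set is the number of its intensional literals, so that input facts are not
counted. Logarithms are binary.

\begin{itemize}
\item Every $k$-ary intensional function, nested or not, can be replaced by
  $n^k\lceil\log n\rceil$ literals, one for each binary digit of each value.
  The translation uses strong negation and built-in predicates for binary
  digits, and it preserves stable models one-to-one.

\item Our main result is that this is optimal for every $k\ge1$. For all $r\ge1$
  and $\varepsilon>0$ there is a single fact with $r$ intensional functions of
  arity $k$, and an input predicate of sufficiently large arity, that requires
  answer sets of more than $(1-\varepsilon)\,r\,n^k\log n$ literals for all
  large $n$. The bound applies to every first-order sentence without
  intensional functions that has stable models on the same finite inputs. It
  relies on no complexity-theoretic hypothesis.

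\item Consequently, for $k\ge 1$, nested $k$-ary functions cannot in general be
  replaced by any number of plain functions and predicates of arity at most
  $k$. This removes both modularity and preservation of the signature from the
  impossibility result of~\cite{BL19}, leaving only a bound on arity, and that
  bound is the best possible. The logarithmic factor already appears when the
  only nested atoms are explicit inequalities.
\end{itemize}

The closest lower bounds known to us concern arity. Ajtai~\cite{Ajt83} proved an
arity hierarchy for existential second-order logic, and Durand, Lautemann and
Schwentick~\cite{DLS98} compared quantification over unary functions with
quantification over relations. Zhang and Zhang~\cite{ZZ17} bounded the arity of
the auxiliary symbols needed to turn disjunctive programs into normal ones. In
our problem the target program may use the full minimality check, after guessing
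auxiliary relations of unrestricted arity, and the gap to be detected is only
logarithmic.

Our proof adapts Rossman's method for the clique problem~\cite{Ros08}: plant a
solution in a random instance, and look for a gate that depends on a part of it
of intermediate size. Amano~\cite{Ama10} obtained nearly optimal exponents by
applying this method to hypergraphs, and Li, Razborov and Rossman~\cite{LRR17}
applied it to expanders. Those results concern patterns of fixed size. Here the
pattern has $n^k$ vertices, the formulas have exponential size, and the error
probability has to survive a union bound over all small answer sets. We obtain
this by counting monomials over the two-element field. The count is related to
Tal's bounds on higher-order influences~\cite{Tal17}.

Section~\ref{sec:prelim} recalls the semantics and two results on random
restrictions. Section~\ref{sec:upper} presents the translation, and
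Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:plain} draws
the consequences for plain formulas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Functional Stable Models and Strong Negation}

We follow \cite{BL12,FLL11}. Formulas are first-order formulas with equality,
built using $\bot,\land,\lor,\to,\forall,\exists$, and $\neg F$ stands for
$F\to\bot$. Let $\bc$ be a list of predicate and function constants, called
\emph{intensional}, and let $\wh\bc$ be a matching list of variables. We write
$\wh\bc\le\bc$ if each predicate in $\wh\bc$ is contained in the corresponding
predicate in $\bc$; this puts no condition on functions. We write $\wh\bc<\bc$
if in addition $\wh\bc\ne\bc$. The \emph{stable models} of a sentence $F$ are
the models of
\[
  \SM[F;\bc]\ =\ F\land\neg\exists\wh\bc\,(\wh\bc<\bc\land F^*(\wh\bc)).
\]
For an atomic formula $A$, the formula $A^*$ is $A'\land A$, where $A'$ results
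from substituting $\wh\bc$ for $\bc$. The star commutes with
$\land,\lor,\forall,\exists$, and $(F\to G)^*$ is $(F^*\to G^*)\land(F\to G)$.

We use the following facts, which are proved by induction on $F$. If
$\wh\bc\le\bc$, then $F^*$ implies $F$, and $(\neg F)^*$ is equivalent to
$\neg F$. If $\wh\bc$ agrees with $\bc$ on the constants occurring in $F$, then
$F^*$ is equivalent to $F$.

The strong negation $\sneg p$ of an intensional predicate $p$ is one more
intensional predicate. Only \emph{coherent} interpretations, in which $p$ and
$\sneg p$ are disjoint, are admitted.

A sentence is \emph{plain} if every atomic subformula containing an intensional
function has the form $f(\bt)=u$, where $\bt$ and $u$ contain no intensional
functions.

\subsection{Inputs, Simulations and Answer Sets}\label{ssec:sim}

A \emph{program} is a sentence together with a list of intensional constants.
We consider the universes $U_n=\{0,\dots,n-1\}$ for $n\ge2$. Each
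non-intensional constant is either an \emph{input} constant or a \emph{built-in}
constant. A built-in constant has one fixed interpretation on each $U_n$, which
may depend on $n$ in any way. An \emph{input on $U_n$} is an interpretation of
the input constants.

A program $G$ \emph{simulates} a program $F$ if they have the same input
constants and, for every $n\ge2$, the inputs on $U_n$ that extend to a stable
model of $G$ are exactly those that extend to a stable model of $F$. The two
programs may have different intensional and built-in constants. This is a weak
requirement, which makes lower bounds for it strong.

In a \emph{predicate program}, all intensional constants are predicates. On a
given input, a stable model of such a program is determined by its set of true
ground intensional literals $p(\xi_1,\dots,\xi_h)$ and
$\sneg p(\xi_1,\dots,\xi_h)$, where $\xi_i\in U_n$. We call this set an
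\emph{answer set}.

We need the asymmetric encoding of \cite[Corollary~2]{BL12} in the following
form. In a plain program, replace each $f(\bt)=u$ with $f$ intensional by
$p_f(\bt,u)$, and add the doubly negated statement that $p_f$ is the graph of a
total function. On every $U_n$, the stable models of the result are obtained
from those of the original program by replacing the intensional functions with
their graphs.

\subsection{Review: Random Restrictions}\label{ssec:restr}

An \emph{AND-OR formula} is a tree of conjunctions and disjunctions of unbounded
fan-in whose leaves are Boolean variables, negated variables or constants. Its
size is its number of nodes. A \emph{$\rho$-random restriction} leaves each
variable free with probability $\rho$ and otherwise gives it a uniformly random
value, independently for all variables. For a Boolean function $h$, let
$\mathrm{DT}_\rho(h)$ be the least depth of a decision tree for $h$ after such a
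restriction. We use two published results, valid for all $\rho\in[0,1]$ and all
integers $t\ge1$.

\begin{itemize}
\item[(R1)] If $h$ is a disjunction of conjunctions of at most $w$ literals
  each, then $\Pr[\mathrm{DT}_\rho(h)\ge t]\le(5\rho w)^t$.
\item[(R2)] For every $d$ there is a constant $C_d$ such that, if $h$ has an
  AND-OR formula of depth at most $d$ and size at most $S\ge2$, then
  $\Pr[\mathrm{DT}_\rho(h)\ge t]\le(C_d\,\rho\,(\log S)^d)^t$.
\end{itemize}
The first is H{\aa}stad's switching lemma~\cite{Has86} in its decision tree
form. The second is a weakening of \cite[Theorem~1.1]{HMS23}, which builds on
\cite{Has14,Ros19}.

\section{Representing Nested Functions by Binary Codes}\label{sec:upper}

The intersection of two complete, coherent sets of literals, together with one
of the sets, determines the other. This observation underlies the account of
Boolean functions in~\cite{BL13} and the translation of causal theories into
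logic programs in~\cite{FLLLY12}. We apply it to the digits of function values.

Let $F$ be a program with intensional functions $\bff$ and intensional
predicates $\bp$. Put $\lambda=\lceil\log n\rceil$. We use two built-in
predicates: $\nm{Pos}(i)$ says that $i<\lambda$, and $\nm{Bit}(y,i)$ says that
binary digit $i$ of $y$ is $1$. For each $f$ in $\bff$, of arity $k_f$, we
introduce intensional predicates $b_f$ and $\sneg b_f$ of arity $k_f+1$.

Given values for $\bff$, the set $\nm{code}(\bff)$ contains one literal for each
$f$, each argument tuple $\bx$ and each $i<\lambda$. This literal is
$b_f(\bx,i)$ if digit $i$ of $f(\bx)$ is $1$, and $\sneg b_f(\bx,i)$ otherwise.
For an interpretation $I$, we obtain $I^{\mathrm{bin}}$ by dropping $\bff$ and
making exactly the new literals in $\nm{code}(\bff)$ true.

\begin{example}
Let $n=4$ and let $f$ be an object constant with value $0$. Its code is
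$\{\sneg b_f(0),\sneg b_f(1)\}$. Intersecting this set with the codes of
$1,2,3$ gives $\{\sneg b_f(1)\}$, $\{\sneg b_f(0)\}$ and $\emptyset$, so each
competing value has its own subset. Intersecting the graph $\{p_f(0)\}$ with
the graph of a competitor gives $\emptyset$ in all three cases.
\end{example}

Define the following abbreviations:
\begin{align*}
\nm{Lit}_f(\bx,y,i)&:\ (\nm{Bit}(y,i)\land b_f(\bx,i))\lor
                       (\neg\nm{Bit}(y,i)\land\sneg b_f(\bx,i)),\\
\nm{Val}_f(\bx,y)&:\ \forall i\,(\nm{Pos}(i)\to\nm{Lit}_f(\bx,y,i)),\\
\nm{All}&:\ \textstyle\bigwedge_f\forall\bx\,\exists y\,\nm{Val}_f(\bx,y),\\
\nm{Gone}_f(\bx,i)&:\ (b_f(\bx,i)\lor\sneg b_f(\bx,i))\to\nm{All},\\
\nm{Alt}_f(\bx,y)&:\ \forall i\,\bigl(\nm{Pos}(i)\to\nm{Lit}_f(\bx,y,i)\lor
        (\neg\nm{Lit}_f(\bx,y,i)\land\nm{Gone}_f(\bx,i))\bigr).
\end{align*}
The formula $\nm{Val}_f$ reads the value of $f$, and $\nm{Alt}_f^*$ will read
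the value of its competitor.

Let $A$ be an atomic formula containing intensional functions. By naming their
occurrences with new variables, innermost first, write $A$ in the classically
equivalent form
\[
  \exists y_1\dots y_h\,(f_1(\bt_1)=y_1\land\dots\land f_h(\bt_h)=y_h\land A_0).
\]
Here $A_0$ is atomic, neither $A_0$ nor any $\bt_j$ contains an intensional
function, and the new variables in $\bt_j$ are among $y_1,\dots,y_{j-1}$.
Replacing each $f_j(\bt_j)=y_j$ by $\nm{Val}_{f_j}(\bt_j,y_j)$ gives a formula
$A^{\nm{Val}}$. Replacing it by $\nm{Alt}_{f_j}(\bt_j,y_j)$ gives
$A^{\nm{Alt}}$. Let $F^\circ$ be the result of replacing every such $A$ in $F$
by
\[
  A^\circ\ =\ (\nm{All}\to A^{\nm{Val}})\land A^{\nm{Alt}}.
\]
The predicate program $F^{\mathrm{bin}}$ is the conjunction of $F^\circ$ with
\begin{gather}
  \neg\neg\nm{All}\ \land\ \textstyle\bigwedge_f\neg\exists\bx\, i\,
     \bigl((b_f(\bx,i)\lor\sneg b_f(\bx,i))\land\neg\nm{Pos}(i)\bigr),
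     \label{eq:iscode}\\
  \textstyle\bigwedge_f\forall\bx\,\exists y\,\nm{Alt}_f(\bx,y).
     \label{eq:hasalt}
\end{gather}
Its intensional constants are $\bp$ and the predicates $b_f,\sneg b_f$.

\begin{theorem}\label{thm:upper}
For every program $F$ and every $n\ge2$, the map $I\mapsto I^{\mathrm{bin}}$ is
a bijection from the stable models of $F$ on $U_n$ onto the stable models of
$F^{\mathrm{bin}}$ on $U_n$. In each answer set of $F^{\mathrm{bin}}$, a
$k$-ary intensional function of $F$ accounts for exactly
$n^k\lceil\log n\rceil$ literals.
\end{theorem}

\begin{proof}
A coherent interpretation satisfies~\eqref{eq:iscode} iff it equals
$I^{\mathrm{bin}}$ for some $I$, and this $I$ is unique. Fix $I$. In
$I^{\mathrm{bin}}$, the formula $\nm{Val}_f(\bx,y)$ holds iff $f(\bx)=y$ in $I$,
while $\nm{All}$, $\nm{Gone}_f$ and $\nm{Alt}_f$ hold for all arguments. Thus
\eqref{eq:hasalt} holds, $A^{\nm{Val}}$ has the truth value of $A$, and
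$A^{\nm{Val}}$ implies $A^{\nm{Alt}}$. So $A^\circ$ has the truth value of $A$,
and $I^{\mathrm{bin}}\models F^{\mathrm{bin}}$ iff $I\models F$.

In the stability test for $I^{\mathrm{bin}}$, the variables for the new
predicates range over the subsets $Z$ of $C=\nm{code}(\bff)$. For any functions
$\wh\bff$, put $Z(\wh\bff)=C\cap\nm{code}(\wh\bff)$. For $Z\subseteq C$, let
$v_Z(f,\bx)$ be the string obtained from the $\lambda$ digits of $f(\bx)$ by
flipping those whose literal is missing from $Z$. Then $Z=Z(\wh\bff)$ iff
$v_Z(f,\bx)$ is the digit string of $\wh f(\bx)$ for all $f$ and $\bx$. In
particular, $Z(\wh\bff)=C$ iff $\wh\bff=\bff$.

If $Z=C$, each of the five abbreviations is equivalent to its star. Suppose
that $Z\ne C$. Then $\nm{All}^*$ is false, so for $i<\lambda$ the formula
$\nm{Gone}_f^*(\bx,i)$ says that the literal for $(f,\bx,i)$ is missing from
$Z$. The formula $\nm{Lit}_f^*(\bx,y,i)$ says that this literal is present and
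that $y$ agrees with $f(\bx)$ in digit $i$. The formula
$(\neg\nm{Lit}_f(\bx,y,i))^*$ says that they disagree in digit $i$. Hence
$\nm{Alt}_f^*(\bx,y)$ holds iff $v_Z(f,\bx)$ is the digit string of $y$.

In both cases, the star of~\eqref{eq:hasalt} holds iff $Z=Z(\wh\bff)$ for some
$\wh\bff$. The star of~\eqref{eq:iscode} holds for all $Z$.

Now let $Z=Z(\wh\bff)$ and $\wh\bp\le\bp$. We claim that $(A^\circ)^*$ at
$(Z,\wh\bp)$ has the same truth value as $A^*$ at $(\wh\bff,\wh\bp)$.
\begin{itemize}
\item Suppose that $\wh\bff=\bff$. Then $\nm{All}^*$ is true, and
  $(A^{\nm{Val}})^*$ evaluates $A_0^*$ at the values of $y_1,\dots,y_h$ computed
  with $\bff$. This gives $A^*$. The conjunct $(A^{\nm{Alt}})^*$ is
  $\exists y_1\dots y_h\,A_0^*$, which follows from it.
\item Suppose that $\wh\bff\ne\bff$. Then $\nm{All}^*$ is false, so
  $(\nm{All}\to A^{\nm{Val}})^*$ has the value of $A$. The conjunct
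  $(A^{\nm{Alt}})^*$ evaluates $A_0^*$ at the values computed with $\wh\bff$.
  Since $\wh\bp\le\bp$, the formula $A_0^*$ is equivalent to $A_0'$, and the
  result is $A'$. Together the two conjuncts give $A\land A'$.
\end{itemize}
By induction on $F$, the claim extends to $(F^\circ)^*$ and $F^*$. Finally,
$(Z(\wh\bff),\wh\bp)$ differs from $(C,\bp)$ iff $(\wh\bff,\wh\bp)$ differs from
$(\bff,\bp)$. So the stability test fails for $I^{\mathrm{bin}}$ iff it fails
for $I$. \qed
\end{proof}

The built-in predicates are not essential if we only ask for a simulation. The
proof uses only that distinct objects have distinct digit strings. So let
$\nm{Bit}(y,i)$ abbreviate $\exists z\,(\nm{Row}(y,z)\land\nm{Tab}(z,i))$, and
require distinctness by a doubly negated sentence. Make $\nm{Pos}$, $\nm{Row}$
and $\nm{Tab}$ intensional, with a choice formula
$\forall\bx\,(p(\bx)\lor\neg p(\bx))$ for each, so that they stay fixed in the
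stability test. The resulting program simulates $F$.

For large $n$, one admissible choice gives $\nm{Tab}$ a row for each pattern of
the lower half of the digits and a row for each pattern of the upper half, and
lets $\nm{Row}$ link every $y$ to its two rows. This takes
$2n+O(\sqrt n\log n)$ atoms. Hence every stable model of $F$ has a corresponding
answer set with only $O(n)$ more literals than in Theorem~\ref{thm:upper}.

\section{Bounding the Size of Answer Sets from Below}\label{sec:lower}

Let $\bff=(f_1,\dots,f_r)$ be intensional functions of arity $k$, and write
$\bff(\bx)$ for the tuple of their values at $\bx$. The program
$\nm{Uniq}_{k,r,D}$ consists of the single fact
\begin{equation}\label{eq:uniq}
  \forall\bx_1\dots\bx_D\ R(\bx_1,\dots,\bx_D,\bff(\bx_1),\dots,\bff(\bx_D)),
\end{equation}
where $R$ is an input predicate. The star of this sentence says that both $\bff$
and $\wh\bff$ satisfy it. So the program has a stable model on an input iff
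exactly one tuple of functions satisfies~\eqref{eq:uniq}.

\begin{theorem}\label{thm:lower}
For all $k,r\ge1$ and $0<\varepsilon<1$ there is a $D$ with the following
property. If a predicate program $G$ simulates $\nm{Uniq}_{k,r,D}$, then for
every sufficiently large $n$ there is an input on $U_n$ on which $G$ has an
answer set, and on which every answer set of $G$ has more than
\[
  (1-\varepsilon)\,r\,n^k\log n
\]
literals.
\end{theorem}

The number $D$ is fixed before $G$ is chosen. The arities of the predicates of
$G$, its built-in constants and its quantifier structure affect only how large
$n$ has to be. The hypothesis $k\ge1$ is necessary. For $k=0$, the existence of
a stable model is a first-order property of the input, and its double negation
is a simulation with empty answer sets.

The theorem is not about the space needed to write $\bff$ down. On the inputs
used below, the only possible stable model makes all functions constantly $0$.
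The literals are needed so that the minimality check has enough subsets to
examine.

\subsection{Encoding Constraint Problems as Inputs}\label{ssec:csp}

We begin with a standard construction of expanding families of tuples.

\begin{lemma}\label{lem:scopes}
For all $K\ge1$ and $0<\eta<1$ there is a $D\ge2$ such that, over every set of
$m\ge1$ elements, there are $m$ distinct $D$-tuples any $j$ of which together
contain at least $\min(Kj,(1-\eta)m)$ elements.
\end{lemma}

\begin{proof}
Take $D>K+1$ so large that $Ke^{K+1}(1-\eta)^{D-K-1}\le1/4$. Choose all entries
of the $m$ tuples independently and uniformly. Fix $j$ with $1\le j\le m$, and
put $u=\min(Kj,(1-\eta)m)$ and $x=u/m$.

There are at most $(em/j)^j\le(eK/x)^j$ choices of $j$ tuples, and at most
$(e/x)^u\le(e/x)^{Kj}$ sets of $\lfloor u\rfloor$ elements. The chosen tuples
lie within a given such set with probability at most $x^{Dj}$. Since
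$x\le1-\eta$, the condition fails for this $j$ with probability at most
\[
  (Ke^{K+1}x^{D-K-1})^j\le4^{-j}.
\]
These probabilities sum to less than $1/3$. Two of the tuples coincide with
probability at most $\binom m2m^{-D}<1/2$. So some choice works. \qed
\end{proof}

For the rest of the section, fix $k,r,\varepsilon$ and put
\[
  a=3k+6,\qquad \eta=\varepsilon/3,\qquad K=\lceil 2a/\eta\rceil.
\]
Let $D$ be given by Lemma~\ref{lem:scopes}. For a universe $U_n$, put
\[
  m=n^k,\qquad Q=U_n^r\setminus\{\mathbf 0\},\qquad q=|Q|=n^r-1,
\]
\[
  s=(1-\varepsilon)\,r\,m\log n,\qquad t=n^{k+1}.
\]
Let $\bs_1,\dots,\bs_m$ be the $D$-tuples over $U_n^k$ provided by the lemma,
and write $[m]$ for $\{1,\dots,m\}$.

An \emph{instance} is a subset $X$ of $\Omega=[m]\times Q^D$. We read
$(i,\by)\in X$ as permission for the entries of $\bs_i$ to take the values
$\by$. For $\alpha:U_n^k\to Q$ and $T\subseteq[m]$, let
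\[
  \alpha[T]=\{(i,\alpha(\bs_i)) : i\in T\},
\]
where $\alpha$ is applied to each entry. We call $\alpha$ a \emph{solution} of
$X$ if $\alpha[T]\subseteq X$ for $T=[m]$. An instance with a solution is
\emph{satisfiable}.

An instance $X$ defines an input $R_X$ as follows. For $\bs\in(U_n^k)^D$ and
$\by\in(U_n^r)^D$, the atom $R_X(\bs,\by)$ holds in exactly two cases:
\begin{itemize}
\item all $D$ entries of $\by$ are $\mathbf 0$;
\item no entry of $\by$ is $\mathbf 0$, and $(i,\by)\in X$ if $\bs=\bs_i$.
\end{itemize}
Since the tuples $\bs_i$ are distinct, each ground atom of $R_X$ is, as a
function of $X$, either a constant or a single membership bit.

\begin{lemma}\label{lem:unsat}
The program $\nm{Uniq}_{k,r,D}$ has a stable model on $R_X$ iff $X$ is
unsatisfiable.
\end{lemma}

\begin{proof}
The constant map $\bff=\mathbf 0$ satisfies~\eqref{eq:uniq}. A map that takes
both the value $\mathbf 0$ and another value does not, because $D\ge2$. A map
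into $Q$ satisfies~\eqref{eq:uniq} iff it is a solution of $X$. \qed
\end{proof}

Put $\ell=\lceil\log q\rceil+1$, so that $2q\le2^\ell<4q$. A \emph{random
instance} contains each element of $\Omega$ independently with probability
$2^{-\ell}$. It is satisfiable with probability at most
\begin{equation}\label{eq:sat}
  q^m2^{-\ell m}\le2^{-m}.
\end{equation}

Fix also positive integers $c$ and $d$, which will later be determined by $G$.
Call a Boolean function of instances \emph{light} if it is a disjunction of at
most $2^s$ AND-OR formulas in the membership bits, each of depth at most $d$ and
size at most $n^c$. Below, ``large $n$'' and the constants in asymptotic
notation depend only on $k,r,\varepsilon,c,d$.

\subsection{Counting Monomials}

Every Boolean function is computed by a unique multilinear polynomial over the
two-element field. For a function $g$ of instances and an instance $X$, consider
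the polynomial of $B\mapsto g(X\cup B)$. The coefficient of the monomial with
variable set $A\subseteq\Omega$ is
\[
  \partial_Ag(X)=\sum_{B\subseteq A}g(X\cup B)\pmod 2.
\]
It vanishes if $A$ meets $X$. Let $N_j(g,X)$ be the number of $j$-element sets
$A$ with $\partial_Ag(X)=1$. We say that $X$ is \emph{tame} for $g$ if
$N_j(g,X)\le q^{aj}$ for all $j\in[m]$. The point of the next lemma is that the
exponent $a$ does not depend on $D$, $c$ or $d$.

\begin{lemma}\label{lem:tame}
For large $n$ and every light $g$, a random instance is tame for $g$ with
probability at least $1-2^{-t/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: restricting $g$.} Generate $X$ from independent uniform bits
$w_{\omega,1},\dots,w_{\omega,\ell}$, for $\omega\in\Omega$, by putting $\omega$
into $X$ iff all its $\ell$ bits are $1$. Let $h(w)=g(X)$. Then $h$ is a
disjunction of at most $2^s$ formulas of depth at most $d+1$ and size at most
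$(\ell+1)n^c$.

Apply a $(1/n)$-random restriction. By (R2), for large $n$, each of these
formulas has a decision tree of depth less than $t$, except with probability
$2^{-t}$. If all of them do, the restriction of $h$ is a disjunction of
conjunctions of at most $t$ literals. Apply a further $(1/(10t))$-random
restriction. By (R1), the result has a decision tree of depth less than $t$,
except with probability $2^{-t}$.

The composition of the two restrictions is a $\rho$-random restriction with
$\rho=1/(10nt)$. We realize it by choosing a set $P$ of free positions,
independently of $w$, and fixing the other positions according to $w$. Call
$(w,P)$ \emph{bad} if the restricted function has no decision tree of depth less
than $t$. We have shown that
\[
  \Pr[(w,P)\text{ is bad}]\le(2^s+1)\,2^{-t}.
\]
Let $\beta(X)$ be the probability of this event conditional on $X$. By Markov's
inequality,
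\[
  \Pr\bigl[\beta(X)>|\Omega|^{-m}\bigr]\le|\Omega|^m(2^s+1)\,2^{-t}\le2^{-t/2}
\]
for large $n$, since $s+m\log|\Omega|=O(n^k\log n)$. It remains to show that
every $X$ with $\beta(X)\le|\Omega|^{-m}$ is tame. Fix such an $X$ and condition
on it.

\emph{Step 2: passing back to instances.} Let $E$ be the set of those $\omega$
for which the position $(\omega,1)$ is free and
$(w_{\omega,1},\dots,w_{\omega,\ell})=(0,1,\dots,1)$. Conditional on $X$, the
set $E$ contains each $\omega\notin X$ independently with probability
\[
  \pi=\frac{\rho}{2^\ell-1}\ \ge\ \frac1{40\,n\,t\,q}.
\]
For $B\subseteq E$, changing the bits $w_{\omega,1}$ with $\omega\in B$ to $1$
turns $X$ into $X\cup B$. So the function $B\mapsto g(X\cup B)$ on subsets of
$E$ arises from the restricted $h$ by fixing further variables. Unless $(w,P)$
is bad, it has a decision tree of depth less than $t$. Its monomials are exactly
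the sets $A\subseteq E$ with $\partial_Ag(X)=1$.

\emph{Step 3: counting.} The polynomial of a decision tree is a sum of products,
one for each accepting leaf. The product has a factor $z$ for each variable $z$
answered $1$ on the path, and a factor $1+z$ for each variable answered $0$.
Only leaves with at most $j$ answers $1$ contribute monomials of degree $j$. A
leaf is determined by the set of steps at which the answer is $1$, so a tree of
depth less than $t$ has at most $t^j$ such leaves. Each contributes at most
$t^j$ monomials of degree $j$.

Taking the expected number of monomials of degree $j$ contained in $E$, we get,
for $j\in[m]$,
\[
  N_j(g,X)\,\pi^j\ \le\ t^{2j}+\beta(X)\,|\Omega|^j\ \le\ t^{2j}+1\
  \le\ (2t^2)^j.
\]
Therefore $N_j(g,X)\le(80\,n\,t^3q)^j=(80\,n^{3k+4}q)^j$. Since $q\ge n-1$, this
is at most $q^{(3k+6)j}$ for large $n$. \qed
\end{proof}

\subsection{Planting a Solution}

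We now show that a light function that accepts all satisfiable instances can
reject almost nothing.

\begin{proposition}\label{prop:test}
For large $n$, if $\psi$ is light and equals $1$ on every satisfiable instance,
then a random instance $X$ has $\psi(X)=0$ with probability at most $2^{-t/3}$.
\end{proposition}

\begin{proof}
Write $\psi$ as a formula with binary connectives, by replacing each conjunction
and disjunction with a chain. This formula has $M\le2n^c2^s$ nodes. Every node
computes a light function. Indeed, it computes either a disjunction of some of
the given formulas, or a single formula of depth at most $d$ and size at most
$n^c$.

By Lemma~\ref{lem:tame}, a random instance is tame for all nodes, except with
probability $M2^{-t/2}\le2^{-t/3}$. Fix an instance $X$ that is tame for all
nodes. We show that $\psi(X)=1$.

Choose $\alpha:U_n^k\to Q$ uniformly at random. For each node $g$, define
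\[
  g_\alpha(z_1,\dots,z_m)=g\bigl(X\cup\alpha[\{i:z_i=1\}]\bigr).
\]
The coefficient of $\prod_{i\in T}z_i$ in the polynomial of $g_\alpha$ is
$\partial_{\alpha[T]}g(X)$. A given $j$-element set $A\subseteq\Omega$ can equal
$\alpha[T]$ only if $T$ is the set of its first coordinates and $|T|=j$. The
equality then prescribes the value of $\alpha$ on every entry of the tuples
$\bs_i$ with $i\in T$. By Lemma~\ref{lem:scopes} and tameness,
\begin{equation}\label{eq:mono}
  \Pr_\alpha[\,g_\alpha\text{ has a monomial of degree }j\,]\ \le\
  q^{\,aj-\min(Kj,\,(1-\eta)m)}\qquad(j\in[m]).
\end{equation}

Let $J=\lfloor(1-\eta)m/K\rfloor$. For large $n$ we have $1\le J\le m/2$, and
$2aJ\le\eta m$ by the choice of $K$. We use~\eqref{eq:mono} twice.

First, $\psi_\alpha$ has a monomial of some degree $j$ with $1\le j\le J$ with
probability at most
\[
  \sum_{j\ge1}q^{(a-K)j}\ \le\ \frac1{q-1}.
\]
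Second, if $J<j\le2J$, then the right-hand side of~\eqref{eq:mono} is at most
$q^{-(1-2\eta)m}$. Also $2^s=(q+1)^{(1-3\eta)m}\le2^mq^{(1-3\eta)m}$. So the
probability that some node has a monomial of some degree $j$ with $J<j\le2J$ is
at most
\[
  M\,m\,q^{-(1-2\eta)m}\ \le\ 2\,m\,n^c\,(2q^{-\eta})^m.
\]
Both bounds tend to $0$. For large $n$ we can therefore fix an $\alpha$ for
which neither event occurs.

We claim that every $g_\alpha$ has degree at most $J$. At a leaf the degree is
at most $1$. A conjunction or disjunction of two functions of degree at most $J$
has degree at most $2J$. Since the second event does not occur, its degree is in
fact at most $J$. This proves the claim by induction.

In particular, $\psi_\alpha$ has degree at most $J$. Since the first event does
not occur, $\psi_\alpha$ is constant. Its value at $(1,\dots,1)$ is the value of
$\psi$ on an instance that has the solution $\alpha$, and so it is $1$. Hence
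$\psi(X)=\psi_\alpha(0,\dots,0)=1$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ssec:proof}

Let the predicate program $G$ simulate $\nm{Uniq}_{k,r,D}$, and let $L_n$ be the
set of its ground intensional literals on $U_n$. For $Z\subseteq Y\subseteq
L_n$, let $\varphi_{Z,Y}(X)$ be the truth value of $G^*$ on the input $R_X$,
when the intensional predicates are interpreted by $Y$ and the corresponding
variables by $Z$. Thus $\varphi_{Y,Y}(X)$ is the truth value of $G$.

Expand the quantifiers of $G^*$ over $U_n$, eliminate the implications, and push
the negations to the leaves. Once $Y$ and $Z$ are fixed, each ground atomic
formula is a constant or a membership bit of $X$. So there are $c$ and $d$,
depending only on $G$, such that $|L_n|\le n^c$ and all the functions
$\varphi_{Z,Y}$ and $\neg\varphi_{Z,Y}$ have AND-OR formulas of depth at most
$d$ and size at most $n^c$. We use these values in the definition of a light
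function.

For each coherent $Y\subseteq L_n$ with $|Y|\le s$, put
\[
  \psi_Y\ =\ \neg\varphi_{Y,Y}\ \lor\bigvee_{Z\subsetneq Y}\varphi_{Z,Y}.
\]
This disjunction has $2^{|Y|}$ terms, so $\psi_Y$ is light. We have
$\psi_Y(X)=0$ iff $Y$ is an answer set of $G$ on $R_X$. By
Lemma~\ref{lem:unsat} and the simulation, $G$ has no answer set on $R_X$ when
$X$ is satisfiable. So Proposition~\ref{prop:test} applies to $\psi_Y$.

The number of sets $Y$ under consideration is at most
$(n^c+1)^s=2^{O(n^k\log^2n)}$. Together with~\eqref{eq:sat}, this shows that a
random instance $X$ is satisfiable, or gives $G$ an answer set of at most $s$
literals, with probability at most
\[
  2^{-m}+2^{O(n^k\log^2n)}\cdot2^{-n^{k+1}/3}.
\]
This tends to $0$. For large $n$, take an $X$ for which neither happens. By
Lemma~\ref{lem:unsat} and the simulation, $G$ has an answer set on $R_X$, and
every such answer set has more than $s$ literals. \qed

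\medskip
The proof uses only the depth and size of the ground expansion of $G$. It
therefore applies equally to ground programs of bounded depth and polynomial
size, such as disjunctive programs, that are chosen separately for each $n$ but
independently of the input.

\section{Relating Nested Functions to Plain Formulas}\label{sec:plain}

\subsection{The Arity and the Number of Intensional Functions}

Theorem~\ref{thm:lower} rules out every translation whose answer sets consist of
the graphs of the functions. More generally, it has the following consequence.

\begin{corollary}\label{cor:arity}
For all $k,r\ge1$ there is a $D$ such that $\nm{Uniq}_{k,r,D}$ is not simulated
by
\begin{itemize}
\item[\rm(I)] any plain program whose intensional constants have arity at most
  $k$;
\item[\rm(II)] any program, plain or not, whose intensional constants have arity
  at most $k$ and include fewer than $r$ functions of arity $k$.
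\end{itemize}
It is simulated by a predicate program whose intensional constants have arity
$k+1$.
\end{corollary}

\begin{proof}
Take $D$ from Theorem~\ref{thm:lower} with $\varepsilon=1/(2r)$, so that the
lower bound is $(r-\frac12)n^k\log n$. By Section~\ref{ssec:sim}, a program as
in (I) is simulated by a predicate program whose answer sets have $O(n^k)$
literals. By Theorem~\ref{thm:upper}, a program as in (II) is simulated by a
predicate program whose answer sets have at most
\[
  (r-1)\,n^k\lceil\log n\rceil+O(n^{k-1}\log n)+O(n^k)
\]
literals. Both bounds are below $(r-\frac12)n^k\log n$ for large $n$, and
simulation is transitive. The last assertion follows from
Theorem~\ref{thm:upper}. \qed
\end{proof}

Part (II) depends on the two bounds having the same leading constant. It shows
that each additional $k$-ary intensional function adds expressive power, which
no number of $k$-ary predicates can supply.

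\subsection{Explicit Inequality and Default Negation}

In~\eqref{eq:uniq}, many function terms share one atom. A much milder departure
from plainness has the same effect. Let $\nm{Ne}$ be a built-in predicate
interpreted as inequality, let $0$ be a built-in name for the object $0$, and
let $\nm{Bad}$ be an input predicate. Let $\nm{Diff}_{k,D}$ be the program with
one $k$-ary intensional function $f$ that consists of the universal closures of
\[
\begin{array}{c}
  \neg\neg(f(\bx)=0),\qquad\qquad f(\bx')=0\ \leftarrow\ f(\bx)=0,\\[4pt]
  \nm{Ne}(f(\bx_1),y_1)\lor\dots\lor\nm{Ne}(f(\bx_D),y_D)\ \leftarrow\
  \nm{Bad}(\bx_1,\dots,\bx_D,y_1,\dots,y_D).
\end{array}
\]

\begin{corollary}\label{cor:diff}
Theorem~\ref{thm:lower} with $r=1$ remains true when $\nm{Uniq}_{k,1,D}$ is
replaced by $\nm{Diff}_{k,D}$.
\end{corollary}

\begin{proof}
Given an instance $X$, interpret $\nm{Bad}$ as
$\{(\bs_i,\by):(i,\by)\in\Omega\setminus X\}$. All entries of these tuples $\by$
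are nonzero, so the constant function $0$ is a model. By the first formula it is
the only model.

The star of the second formula says that $\wh f$ is zero everywhere or nowhere.
If $\wh f$ is nowhere zero, the star of the third says that $\wh f$ is a
solution of $X$. So a stable model exists iff $X$ is unsatisfiable. Each ground
input atom is a constant or a negated membership bit, and the argument of
Section~\ref{ssec:proof} applies unchanged. \qed
\end{proof}

The atom $\nm{Ne}(f(\bx),y)$ asserts explicitly that $f(\bx)$ is not $y$, much
as $\sneg\nm{On}$ does in the symmetric encoding. If we replace it by the
default negation $\neg(f(\bx)=y)$, the classical models stay the same, but the
program becomes plain and can be simulated with $n^k$ atoms. For this program,
the choice between the two ways of denying an equality accounts for the whole
factor $\log n$.

\section{Conclusion}

For plain programs, an answer set needs only one atom for each value of an
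intensional function. With nested functions of positive arity, it needs
asymptotically $\log n$ literals per value in the worst case, whatever auxiliary
predicates the simulating first-order program uses. The asymmetric encoding
therefore cannot be extended to the full language, while the symmetric encoding
of binary digits is optimal.

Two limitations of the lower bound remain. The input predicate of the hard
program has a large arity, and we do not know whether the bound holds when the
input is no larger than the table of the function. Also, the proof relies on
bounded depth, so it does not cover simulating programs with counting or
summation aggregates.

\end{document}
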